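# Relative-Error Projection Matrix Approximation with Applications to Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when an affinity matrix can be replaced by a block model with small *relative* error, so that every cut and every Laplacian eigenvalue, however small, changes by a factor $1\pm\varepsilon$. The answer is a multiplicative regularity lemma. A family of graphs admits such models of bounded size for every $\varepsilon$ if and only if its normalized singular values decay uniformly. For minimum degree $\delta n$, $\delta^{-O(1/\varepsilon^2)}$ blocks suffice, and this exponent has the optimal order. Both results come from rounding a soft clustering to a single cluster projection in the Loewner order. This rounding has a sharp threshold: every loss factor above $2$ is attainable with linearly many clusters, and no factor below $2$ is. The partitions are found by local search on a projection problem regularized by a log-determinant.

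## 1. Introduction

Community detection asks for a grouping of $n$ nodes that explains a symmetric, entrywise nonnegative affinity matrix $A$. Spectral clustering starts from the projection onto $K$ leading eigenvectors. Zhai, Xu, Wu and Li [1] point out that the projection one really wants is block diagonal, nonnegative and bounded, and they add entrywise penalties that favor this form. Their theory concerns stationary points of the penalized problem. It leaves open a more basic question: *for which $A$ does a projection of the ideal form describe $A$, and how large must its rank be?*

Let $\deg(x)=\sum_yA_{xy}>0$, $\operatorname{vol}S=\sum_{x\in S}\deg(x)$ and $\pi_x=\deg(x)/\operatorname{vol}[n]$. The matrix $N_{xy}=A_{xy}/\deg(x)$ is self-adjoint on $L^2(\pi)$. Its singular values are $1=\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>n$. A partition of the nodes defines the *cluster projection*
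$$
\Pi_{xy}=\begin{cases}\pi_y/\pi(S),&x,y\text{ lie in the same cell }S,\\0,&\text{otherwise.}\end{cases}
$$
Its rank is the number of cells. For equal degrees it is the ideal solution in [1, Eq. (2)]. The matrix $\Pi N\Pi$ is the random walk of the fitted degree-corrected block model [3],
$$
A^\Pi_{xy}=\deg(x)\deg(y)\,\frac{\sum_{u\in S,\,v\in S'}A_{uv}}{\operatorname{vol}S\,\operatorname{vol}S'}\qquad(x\in S,\ y\in S').
$$

Define $\operatorname{err}(\Pi)$ as the least $\varepsilon\in[0,\infty]$ such that
$$
|\langle f,(N-\Pi N\Pi)f\rangle|\le\varepsilon\,\langle f,(I-N^2)f\rangle\quad\text{for all }f. \tag{1}
$$
Since $I-N^2\preceq2(I-N)$, the graph Laplacians then satisfy
$$
(1-2\varepsilon)L_A\preceq L_{A^\Pi}\preceq(1+2\varepsilon)L_A. \tag{2}
$$
Thus the block model preserves, up to a factor $1\pm2\varepsilon$, every cut, every Laplacian eigenvalue and the normalized cut of every multiway partition. An additive error $\varepsilon$, even in operator norm, does not resolve conductances or Laplacian eigenvalues below $\varepsilon$. These small quantities are the ones that describe communities.

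We obtain (1) by combining two ideas.

*Regularizing by a determinant:* A barrier turns a bound for all functions at once into a single quantization problem, in a Euclidean norm selected by the optimizer.

*Quantizing averages:* The value $Nf(x)$ is an average over the neighbors of $x$. It can be encoded with few symbols, with an error that is a small fraction of the variance of $f$ among those neighbors.

There are three contributions. Throughout, $C$ denotes an absolute constant.

1. If $\sigma_{K+1}\le1/2$, then $(2K/\varepsilon)^{CK}$ blocks give relative error $C\sigma_{K+1}+\varepsilon$. No density assumption is needed. This characterizes the families that have bounded block models (Theorem 1).
2. If $\operatorname{tr}N^2\le\kappa$ with $\kappa\ge2$, then $\kappa^{C/\varepsilon^2}$ blocks give relative error $\varepsilon$. The exponent has the optimal order (Theorems 2 and 4).
3. A soft clustering can be replaced by one hard clustering of proportional size that predicts *every* function with at most $2+\eta$ times the squared error. The constant $2$ is exact (Theorems 3 and 4).

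### 1.1. Related works

Penalized projection models are studied in [1, 2], and the convex relaxation of cluster projections in [11]. Sinop [12] rounds a subspace in spectral norm when it is already close to a clustering. Choi and Wang [13] study spectral rounding for block-averaged Markov kernels.

The closest results are weak regularity lemmas. Frieze and Kannan [6] approximate all cuts within $\varepsilon n^2$ using $2^{O(1/\varepsilon^2)}$ blocks. Oveis Gharan and Trevisan [7] obtain additive error $\varepsilon\operatorname{vol}[n]$ with $O(t/\varepsilon^2)$ cut matrices, where $t=\sum_{\sigma_i>\varepsilon/2}\sigma_i^2$. Extensions cover sparse graphs [8], entropy and Schatten-norm hypotheses [9], and positive semidefinite kernels [10]. All these errors are additive. Relative guarantees such as (2) are known for edge sparsifiers [4], and (1) is the singular value approximation of [5]. We know of no earlier general theorem giving them for block models of bounded size.

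Several tools are borrowed. Matrix barriers follow [14], and opening and closing cells follows local search for facility location [15]. Averaging independent samples is Maurey's method [16]. The size of a code below is the exponential of maximal leakage [17]. The first step of Lemma 4 is the step-function argument of Kwok, Lau, Lee, Oveis Gharan and Trevisan [18].

## 2. Constraints and Errors

### 2.1. Hard and Soft Clusterings

Let $\pi$ be any positive probability vector. A *soft clustering* is a row-stochastic matrix $T$, with rows indexed by nodes and columns by finitely many labels. Draw $x\sim\pi$ and then $y\sim T_{x,\cdot}$. Let $\nu$ be the law of $y$, and discard labels of probability zero. Regard $T$ as a map $L^2(\nu)\to L^2(\pi)$ and put $Z=TT^*$. Then
$$
\langle f,(I-Z)f\rangle=\mathbb E\,\big|f(x)-\mathbb E[f(x)\mid y]\big|^2,\qquad
\operatorname{tr}Z=\sum_{x,y}\frac{\pi_xT_{xy}^2}{\nu_y}\ge1.
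$$
The trace is an effective number of clusters. For a hard clustering, $Z=\Pi$ and the trace is the number of cells. The walk $N$ is a soft clustering with $Z=N^2$.

For a scalar or vector function $g$ of the label, define
$$
V(g)=\mathbb E\,|g(y)-Tg(x)|^2=\langle g,(I-T^*T)g\rangle .
$$
Thus $V^{1/2}$ is a seminorm bounded by the $L^2$ norm. We always write $Q=I-\Pi$.

**Proposition 1.** *For $\beta>0$ the following are equivalent:*

- *(a) $\|QTg\|^2\le\beta V(g)$ for all $g$;*
- *(b) $Z\preceq\Pi+\frac{\beta}{1+\beta}Q$;*
- *(c) $I-\Pi\preceq(1+\beta)(I-Z)$.*

*If $T=N$, they imply $\operatorname{err}(\Pi)\le3\sqrt{\beta(1+\beta)}$.*

We then call $\Pi$ *$\beta$-accurate* for $T$. The proofs of all numbered statements are in the Appendix.

### 2.2. Codes

A *code* is a random vector $c$ with finitely many values, jointly distributed with $x$. Its *size* is $\sum_c\max_x\mathbb P(c\mid x)$. A code with $\Lambda$ values has size at most $\Lambda$. Applying a function to a code does not increase its size. A tuple of codes that are independent given $x$ has size at most the product of their sizes.

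Call $T$ *$(\Lambda,s)$-compressible in dimension $d$* if every $\mathbb R^d$-valued $g$ has a code of size at most $\Lambda$ with
$$
\mathbb E\,|Tg(x)-c|^2\le s\,V(g).
$$
Here the code may be random and may depend on $g$. Proposition 1 requires one deterministic partition for all $g$.

## 3. Algorithm

### 3.1. Optimization over Cluster Projections

For $a:[n]\to\mathbb R^d$, let $M(\Pi)=\mathbb E[(Qa)(Qa)^{\mathsf T}]$. Consider the regularized problem
$$
\min_{\Pi:\ M(\Pi)\prec I}\ \Phi(\Pi)=-\log\det\big(I-M(\Pi)\big)+\gamma\operatorname{tr}\Pi. \tag{3}
$$
At the current partition, put
$$
R=(I-M)^{-1},\qquad |v|_R^2=v^{\mathsf T}Rv,\qquad r_x=|Qa(x)|_R,\qquad \operatorname{cost}(U)=\sum_{x\in U}\pi_xr_x^2 .
$$
Let $\mu_S$ be the mean of $a$ on the cell $S$.

**Algorithm 1.** The input is $a$, $s>0$ and $\eta\in(0,1]$. Divide $a$ by $(1+\eta)\sqrt s$, set $\gamma=\eta^2/34$, and start from singletons. Repeatedly make the first available move, and stop when there is none.

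1. If $\pi_xr_x^2\ge\eta/4$ for some $x$, make $\{x\}$ a new cell.
2. If, for some $c\in\mathbb R^d$, the set $U_c=\{x:r_x^2>(1+\eta)|a_x-c|_R^2\}$ has cost above $\eta/4$, make a new cell from a subset of $U_c$ with cost in $[\eta/4,\eta/2]$.
3. If two cells satisfy $\frac{\pi(S)\pi(S')}{\pi(S)+\pi(S')}|\mu_S-\mu_{S'}|_R^2\le\gamma/4$, merge them.

**Lemma 1.** *Suppose that for every $R\succ0$ some code of size at most $\Lambda$ satisfies $\mathbb E|a_x-c|_R^2\le s\operatorname{tr}R$. Then Algorithm 1 stops within $2n$ moves, and in the original scale its output satisfies*
$$
\operatorname{rank}\Pi\le1100(\Lambda+d)/\eta^3,\qquad M(\Pi)\preceq(1+\eta)^2s\,I .
$$
*If move 2 tries only $c\in\{a_x\}$, the same holds for the algorithm run with $4s$ in place of $s$.*

The restricted version uses polynomially many real arithmetic operations. Applying the algorithm to a rescaled spectral embedding gives the next lemma.

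**Lemma 2.** *Let $0\le\theta<1$. Suppose $T$ has $d$ singular values with $\sigma_i^2>\theta$, of which $d_0$ equal $1$. If $T$ is $(\Lambda,s)$-compressible in dimension $d$, then it has a $\beta$-accurate cluster projection with*
$$
\beta=(1+\eta)^2s+\frac{\theta}{1-\theta},\qquad \operatorname{rank}\Pi\le1100\,d_0(\Lambda+d)/\eta^3 .
$$

### 3.2. Solution to the Quantization Problems

It remains to construct codes. We treat bounded trace first and approximately low rank second.

**Lemma 3.** *Let $\kappa=\operatorname{tr}TT^*$. In every dimension, $T$ is $(\Lambda,s)$-compressible for*

- *(a) $\Lambda=((q+5)\kappa)^j$ and $s=(j^{-1/2}+\sqrt{11/q})^2$, for all integers $j,q\ge1$;*
- *(b) $\Lambda=(8\kappa)^{3j}$ and $s=85/j$, whenever $j$ is a power of two.*

**Lemma 4.** *Suppose $\sigma=\sigma_{K+1}(T)\le1/2$. For every integer $q\ge1$, $T$ is $(\Lambda,s)$-compressible in dimension $d$ with*
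$$
\Lambda=(65K^2q^4)^d,\qquad s=(\sqrt3\,\sigma+8/\sqrt q)^2 .
$$

### 3.3. Approximation Guarantees

In the following statements, $0<\varepsilon\le1$.

**Theorem 1.** *If $\sigma_{K+1}\le1/2$, there is a cluster projection with*
$$
\operatorname{rank}\Pi\le(2K/\varepsilon)^{CK},\qquad \operatorname{err}(\Pi)\le C\sigma_{K+1}+\varepsilon .
$$
*Conversely, every cluster projection of rank $m$ has $\operatorname{err}(\Pi)\ge\sigma_{m+1}$. Hence the following are equivalent for a family $\mathcal F$ of affinity matrices:*

- *(i) for every $\varepsilon$ there is an $m$ such that each $A\in\mathcal F$ has a cluster projection of rank at most $m$ and error at most $\varepsilon$;*
- *(ii) $\sup_{A\in\mathcal F}\sigma_K\to0$ as $K\to\infty$.*

A bound on an even moment of the spectrum makes the number of blocks polynomial.

**Theorem 2.** *Let $p\ge1$ be an integer, and suppose $\operatorname{tr}N^{2p}\le\kappa$ with $\kappa\ge2$. There is a cluster projection with*
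$$
\operatorname{rank}\Pi\le\kappa^{(C/\varepsilon)^{2p}},\qquad\operatorname{err}(\Pi)\le\varepsilon .
$$
*In particular, if $A$ has entries in $[0,1]$ and row sums at least $\delta n$, where $\delta\le1/2$, then $\delta^{-C/\varepsilon^2}$ blocks suffice.*

Given an eigendecomposition of $N$, the partitions in both theorems are computed with polynomially many real arithmetic operations. Theorem 2 rests on the following rounding result.

**Theorem 3.** *Let $T$ be a soft clustering with $Z=TT^*$ and $\operatorname{tr}Z\le\kappa$, where $\kappa\ge2$.*

- *(a) For $0<\beta\le1$, some cluster projection of rank at most $\kappa^{C/\beta}$ satisfies $I-\Pi\preceq(1+\beta)(I-Z)$.*
- *(b) For every integer $j\ge1$ and every $\eta>0$, some cluster projection of rank at most $C_{j,\eta}\,\kappa^j$ satisfies*
$$
I-\Pi\preceq\Big(1+\frac1j+\eta\Big)(I-Z).
$$

## 4. Extremal Examples

Cubes and spheres show how far these bounds can be improved.

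**Theorem 4.** *Let $0<\varepsilon\le1/4$. In each of (a)–(c), there is an affinity matrix with the stated property for which $\operatorname{err}(\Pi)\le\varepsilon$ forces the stated rank.*

- *(a) For $\kappa\ge2$ and an integer $p\ge1$: $\operatorname{tr}N^{2p}\le\kappa$, and the rank is at least $\kappa^{\frac3{16}(2\varepsilon)^{-2p}}$.*
- *(b) For $\delta=2^{-b}$ with $b$ a positive integer: $A$ is a $0/1$ matrix with row sums $\delta n$, and the rank is at least $\delta^{-1/(96\varepsilon^2)}$.*
- *(c) For $K\ge2$: $\sigma_{K+1}\le4\varepsilon^2$, and the rank is at least $e^{3(K-1)/8}$.*

*(d) Let $\alpha\ge1$ and $0<\beta<(\alpha-1)^{\alpha-1}/\alpha^\alpha$, with $0^0=1$. There is $\alpha'>\alpha$ such that, for arbitrarily large $\kappa$, some soft clustering with $\operatorname{tr}Z\le\kappa$ has no $\beta$-accurate cluster projection of rank below $\kappa^{\alpha'}$.*

Parts (a) and (b) match Theorem 2 up to the constant $C$. Part (c) shows that exponential growth in $K$ is unavoidable in Theorem 1. Part (d) with $\alpha=1$ and Theorem 3(b) with $j=1$ show that $2$ is the exact threshold for rounding with linear rank.

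## 5. Conclusion

Cluster projections of bounded rank describe a family of affinity matrices up to relative error exactly when its singular values decay uniformly. A moment bound makes the required rank polynomial, with an exponent of optimal order.

The results have limitations. The constants are large, and the rank must in general exceed the spectral rank $K$. We also make no claim about the landscape of the entrywise penalties in [1].

Two gaps remain. For fixed $\varepsilon$, the logarithm of the rank in Theorem 1 is $O(K\log K)$, while the lower bound is linear in $K$. At rank $O(\kappa^j)$, the best excess loss lies between $(j-1)^{j-1}/j^j$ and $1/j$. These values agree for $j=1$ and always differ by a factor less than $e$.

## Appendix

### A.1. Proof of Proposition 1

Condition (a) says $T^*(I+Q/\beta)T\preceq I$, that is, $\|(I+Q/\beta)^{1/2}T\|\le1$. Passing to the adjoint, this is equivalent to
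$$
TT^*\preceq(I+Q/\beta)^{-1}=I-\frac{Q}{1+\beta},
$$
which is both (b) and (c).

Now let $T=N$ and $e=Qf$. By (c), (a) and (b) respectively,
$$
\|e\|^2\le(1+\beta)V(f),\qquad\|QNf\|^2\le\beta V(f),\qquad\|Ne\|^2\le\tfrac{\beta}{1+\beta}\|e\|^2\le\beta V(f).
$$
Apply Cauchy–Schwarz to $\langle f,(N-\Pi N\Pi)f\rangle=2\langle e,QNf\rangle-\langle e,Ne\rangle$. ∎

### A.2. A Merging Inequality

Let $H$ be a stochastic matrix that is self-adjoint and positive semidefinite on $L^2(\pi)$. Put $w_{xy}=\pi_xH_{xy}$ and
$$
\mathcal E_H(a)=\langle a,(I-H)a\rangle=\tfrac12\sum_{x,y}w_{xy}|a_x-a_y|^2\le\|a\|^2 .
$$
Suppose $\Pi$ has $m>\operatorname{tr}H$ cells. Let $\omega$ be the least value of $\frac{\pi(S)\pi(S')}{\pi(S)+\pi(S')}|\mu_S-\mu_{S'}|^2$ over distinct cells. This is the least increase in $\|Qa\|^2$ caused by a merge. We claim that
$$
\omega\,(m-\operatorname{tr}H)\le2\|Qa\|^2+2\mathcal E_H(a). \tag{4}
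$$
Indeed, writing $w(S,S')=\sum_{x\in S,\,y\in S'}w_{xy}$,
$$
\mathcal E_H(\Pi a)\ge\frac\omega2\sum_{S\ne S'}w(S,S')\Big(\frac1{\pi(S)}+\frac1{\pi(S')}\Big)=\omega\big(m-\operatorname{tr}(\Pi H)\big)\ge\omega(m-\operatorname{tr}H).
$$
On the other hand, $\mathcal E_H(\Pi a)\le2\mathcal E_H(a)+2\|Qa\|^2$.

### A.3. Proof of Lemma 1

After rescaling, $s=(1+\eta)^{-2}$.

*Each move makes progress.* Suppose a set $U$ becomes a new cell. Use a point $c$ as its center, and keep the old centers elsewhere. Cell means minimize the scatter matrix in the Loewner order, so the new matrix $M'$ satisfies
$$
R^{1/2}(I-M')R^{1/2}\succeq I+F-G,
$$
where $F,G\succeq0$, $\operatorname{tr}F=\operatorname{cost}(U)$ and $\operatorname{tr}G=\sum_{x\in U}\pi_x|a_x-c|_R^2$. If $\operatorname{tr}G<1$, the right side is positive definite, and
$$
\det(I+F-G)=\det(I+F)\det\big(I-(I+F)^{-1/2}G(I+F)^{-1/2}\big)\ge(1+\operatorname{tr}F)(1-\operatorname{tr}G).
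$$

In move 1, take $c=a_x$. Then $\det(I-M)$ grows by a factor at least $1+\eta/4$.

In move 2, every node has cost below $\eta/4$, so a subset with cost $t\in[\eta/4,\eta/2]$ can be chosen greedily. The determinant grows by a factor at least
$$
(1+t)\Big(1-\frac t{1+\eta}\Big)=1+\frac{t(\eta-t)}{1+\eta}\ge1+\frac{\eta^2}{16}.
$$
Both moves add at most one cell, and $\log(1+\eta^2/16)\ge\eta^2/17=2\gamma$. Each therefore lowers $\Phi$ by at least $\gamma$.

A merge adds a rank-one matrix to $M$ and multiplies the determinant by at least $1-\gamma/4$. It preserves $M\prec I$ and lowers $\Phi$ by at least $\gamma/2$. Initially $\Phi=\gamma n$, and always $\Phi\ge0$. Hence there are at most $2n$ moves, and the output satisfies $M\prec I$.

*The output has few cells.* Take the code provided for the final $R$. Every $U_c$ has cost at most $\eta/4$. Separating the cases $x\notin U_c$ and $x\in U_c$ gives
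$$
\operatorname{tr}R-d=\operatorname{tr}(RM)=\sum_{c,x}\pi_x\mathbb P(c\mid x)r_x^2
\le(1+\eta)\,\mathbb E|a_x-c|_R^2+\frac{\Lambda\eta}4\le\frac{\operatorname{tr}R}{1+\eta}+\frac{\Lambda\eta}4 .
$$
Thus $\operatorname{tr}R\le2d/\eta+\Lambda/2$.

View the code as a soft clustering $T_0$, and let $H=T_0T_0^*$. The trace formula of Section 2.1 gives $\operatorname{tr}H\le\Lambda$. In the norm $|\cdot|_R$,
$$
\mathcal E_H(a)=\mathbb E\big|a_x-\mathbb E[a_x\mid c]\big|_R^2\le\mathbb E|a_x-c|_R^2\le\operatorname{tr}R .
$$
No merge is available, so if there are $m>\Lambda$ cells, (4) gives $(m-\Lambda)\gamma/4\le4\operatorname{tr}R$. Therefore
$$
m\le\Lambda+544\,\eta^{-2}(2d/\eta+\Lambda/2)\le1100(\Lambda+d)/\eta^3 .
$$

For the restricted search, replace each value of the code by a nearest data point in $|\cdot|_R$. This does not increase the size and at most doubles each distance $|a_x-c|_R$. ∎

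### A.4. Proof of Lemma 2

Let $v_i$ be orthonormal right singular vectors of $T$. Define
$$
g=\Big(v_i\big/\sqrt{1-\sigma_i^2}\Big)_{i:\ \theta<\sigma_i^2<1},\qquad a=Tg .
$$
Then $V(\langle z,g\rangle)=|z|^2$ and $V(R^{1/2}g)=\operatorname{tr}R$. Compressibility passes to smaller dimensions by padding with zeros. Applied to $R^{1/2}g$, it verifies the hypothesis of Lemma 1. Take the resulting partition, or a single cell if the index set is empty.

The bipartite support graph of $T$ has $d_0$ components, because $V(h)=0$ exactly when $h$ is constant on the labels of each component. Refine the partition by these components. This multiplies its size by at most $d_0$ and does not increase $M$.

Write any scalar $h$ as $h_0+h_1+h_2$, according to whether the eigenvalue of $T^*T$ equals $1$, lies in $(\theta,1)$, or is at most $\theta$. Then $V(h)=V(h_1)+V(h_2)$, and
$$
QTh_0=0,\qquad\|QTh_1\|^2\le(1+\eta)^2s\,V(h_1),\qquad\|Th_2\|^2\le\frac\theta{1-\theta}V(h_2).
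$$
The triangle and Cauchy–Schwarz inequalities give $\|QTh\|^2\le\beta V(h)$. ∎

### A.5. Proof of Lemma 3

Fix $g$ and write $V=V(g)$.

*A coarse quantizer.* We first show that
$$
g=\bar g+h,\qquad \bar g\text{ takes at most }5\kappa\text{ values},\qquad\|h\|^2\le11V. \tag{5}
$$
Work on the labels with $H=T^*T$ and $w_{yz}=\nu_yH_{yz}$, so that $\mathcal E_H(g)=V$. Let $B_m$ be the least mean squared distance from $g$ to a set of at most $m$ points. Put $m=\lfloor5\kappa\rfloor$ and $\xi=B_m-B_{m+1}$.

Let $\rho_y$ be the distance from $g(y)$ to an optimal set for $B_m$, and let $\Delta_{yz}=|g(y)-g(z)|$. Then $|\rho_y-\rho_z|\le\Delta_{yz}$. Adding $g(y)$ as a center shows that
$$
\sum_z\nu_z(\rho_z^2-\Delta_{yz}^2)_+\le\xi\quad\text{for every }y. \tag{6}
$$
With $\Delta=\Delta_{yz}$, we also have
$$
\rho_y\rho_z\le2\Delta^2+\sqrt{(\rho_y^2-\Delta^2)_+(\rho_z^2-\Delta^2)_+}. \tag{7}
$$
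To check this, suppose $t=\rho_y\rho_z>2\Delta^2$. Both distances then exceed $\Delta$. Since $\rho_y^2+\rho_z^2\le2t+\Delta^2$, the product under the root is at least $t(t-2\Delta^2)\ge(t-2\Delta^2)^2$.

The matrix $w$ is positive semidefinite, so $w_{yz}\le\sqrt{\nu_yH_{yy}\,\nu_zH_{zz}}$. Hence $w_{yz}$ times the root in (7) is at most
$$
\tfrac12H_{yy}\,\nu_z(\rho_z^2-\Delta^2)_++\tfrac12H_{zz}\,\nu_y(\rho_y^2-\Delta^2)_+ .
$$
Summing and using (6) gives
$$
B_m=\mathcal E_H(\rho)+\sum_{y,z}w_{yz}\rho_y\rho_z\le V+4V+\kappa\xi .
$$
If $\xi>0$, an optimal partition for $B_{m+1}$ has exactly $m+1$ cells. Merge two of them. Since $m+1-\kappa\ge4\kappa$, inequality (4) gives $\kappa\xi\le(B_m+V)/2$. This also holds when $\xi=0$. Thus $B_m\le11V$, proving (5).

*Levels.* Put $\kappa_y=\mathbb E[T_{xy}\mid y]$ and $\ell=T_{xy}/\kappa_y$. Then $\sum_y\kappa_y=\kappa$ and $\mathbb E[\ell\mid y]=1$. Markov's inequality, conditional on $y$, gives
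$$
\mathbb E\big[|h(y)|^2\mathbf 1\{\ell>u\}\big]\le11V/u. \tag{8}
$$

*Part (a).* Consider the code $\bar g(y)+h(y)\mathbf 1\{\ell\le q\}$. Its size is at most $\sum_yq\kappa_y+5\kappa=(q+5)\kappa$. By (8), it differs from $g(y)$ by at most $\sqrt{11V/q}$ in $L^2$. Average $j$ copies that are independent given $x$. The corresponding average of $g(y)$ has mean squared distance $V/j$ from $Tg(x)$, so the triangle inequality proves (a).

*Part (b).* Let $j=2^J$. Define
$$
h_0=h(y)\mathbf 1\{\ell\le1\},\qquad h_t=h(y)\mathbf 1\{4^{t-1}<\ell\le4^t\}\quad(1\le t\le J).
$$
As a code, $h_t$ has size at most $1+4^t\kappa\le2\cdot4^t\kappa$. Average $j$ copies of $\bar g(y)$, and average $j2^{-t}$ copies of each $h_t$, with all copies independent given $x$. Let $c$ be the sum of these averages. Its size is at most
$$
(5\kappa)^j\prod_{t=0}^J(2\cdot4^t\kappa)^{j2^{-t}}\le(8\kappa)^{3j}.
$$

We have $V(\bar g)\le(1+\sqrt{11})^2V\le19V$. By (8), the expected conditional variance of $c$ is at most
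$$
\Big(19+11+44\sum_{t\ge1}2^{-t}\Big)\frac Vj=\frac{74V}j .
$$
The conditional bias is $-\mathbb E[h(y)\mathbf 1\{\ell>4^J\}\mid x]$, whose mean square is at most $11V/j^2$. The total error is at most $85V/j$. ∎

### A.6. Proof of Lemma 4

Squared errors and $V$ add over coordinates. It is therefore enough to quantize $Tg$, for scalar $g$, with $65K^2q^4$ values. Write $V=V(g)$. If $V=0$, then $Tg$ is constant on each of at most $K$ components, so assume $V>0$.

Put $H=T^*T$ and $w_{yz}=\nu_yH_{yz}$. We have $H\preceq\sigma^2I+P$ for an orthogonal projection $P$ of rank at most $K$. Disjointly supported functions $f_i$ are orthogonal, and hence
$$
\sum_i\langle f_i,Hf_i\rangle\le\sigma^2\sum_i\|f_i\|^2+K\max_i\|f_i\|^2. \tag{9}
$$

*Step 1: a step function, following [18].* Let $t_0=\min g$. While $t_{i-1}<\max g$, choose the largest $t_i\le\max g$ for which
$$
f_i=\min(g-t_{i-1},\,t_i-g)_+
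$$
satisfies $\|f_i\|^2\le V/K$. By continuity, equality holds unless $t_i=\max g$.

The $f_i$ have disjoint supports, and $\sum_i(f_i(y)-f_i(z))^2\le(g(y)-g(z))^2$. For any initial segment, (9) shows that $B=\sum_i\|f_i\|^2$ satisfies $B\le V+\sigma^2B+V$. Thus $B\le8V/3$, and the process ends with at most $8K/3+2\le5K$ thresholds. Rounding $g$ to the nearest threshold gives $g=\bar g+h$ with $\|h\|^2\le3V$.

*Step 2: few scales matter.* Scale $k\in\mathbb Z$ consists of the labels with $2^k\le|h|<2^{k+1}$. Call it heavy if it contributes more than $V/(Kq^2)$ to $\|h\|^2$. There are at most $3Kq^2$ heavy scales. Let $u$ equal $|h|$ on the other scales and zero elsewhere.

Group the scales into windows of $q$ consecutive integers, with a uniformly random offset. Consider
$$
\|Tu\|^2=\sum_{y,z}w_{yz}u(y)u(z).
$$
By (9), pairs in a common window contribute at most $\sigma^2\|u\|^2+V/q$. If the scale of $y$ exceeds that of $z$ by $t\ge1$, they are separated with probability at most $t/q$, and $u(y)u(z)\le2^{1-t}u(y)^2$. Since $t2^{1-t}\le1$, separated pairs contribute at most $2\|u\|^2/q$ in expectation. Therefore
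$$
\|Tu\|^2\le(3\sigma^2+7/q)V .
$$

On each heavy scale $k$, round $h$ to the nearest multiple of $2^k/q$. Elsewhere replace $h$ by zero. Add the result to $\bar g$ to obtain $\tilde g$. This function takes at most $5K(1+6Kq^2(q+1))\le65K^2q^3$ values. Moreover, $|g-\tilde g|\le\min(|h|,\,u+|h|/q)$ pointwise. Since $T$ is a contraction with nonnegative entries,
$$
\|T(g-\tilde g)\|\le\big(\sqrt3\,\sigma+\sqrt{7/q}+\sqrt3/q\big)\sqrt V,\qquad V(\tilde g)\le(1+\sqrt3)^2V\le8V .
$$

*Step 3: quantizing the average.* Divide each gap between consecutive values of $\tilde g$ into $q$ equal parts. The resulting grid has at most $65K^2q^4$ points.

Suppose $t=T\tilde g(x)$ lies in the gap $[b,b']$. Since $(\tilde g-b)(\tilde g-b')\ge0$,
$$
\operatorname{Var}(\tilde g(y)\mid x)\ge(t-b)(b'-t).
$$
The distance from $t$ to the grid is at most $\min(t-b,b'-t)$, and also at most $\max(t-b,b'-t)/q$. Its square is therefore at most $\operatorname{Var}(\tilde g(y)\mid x)/q$. So rounding $T\tilde g$ to the grid has mean squared error at most $8V/q$. The triangle inequality and $\sqrt7+\sqrt3+\sqrt8<8$ complete the proof. ∎

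### A.7. Proofs of Theorems 1–3

*Theorem 1.* Apply Lemmas 2 and 4 with $T=N$, $\eta=1$ and $\theta=\sigma^2$, where $\sigma=\sigma_{K+1}$. Then $d_0\le d\le K$. Allowing the factor $4$ for the restricted search, we obtain
$$
\beta=16(\sqrt3\,\sigma+8/\sqrt q)^2+\frac{\sigma^2}{1-\sigma^2}.
$$
This is bounded by an absolute constant, so Proposition 1 gives $\operatorname{err}(\Pi)\le C(\sigma+q^{-1/2})$. Take $q=\lceil C^2/\varepsilon^2\rceil$. The rank is at most $1100K((65K^2q^4)^K+K)$, which has the stated form.

Conversely, (1) implies $\operatorname{err}(\Pi)\ge\|N-\Pi N\Pi\|$. This is at least $\sigma_{m+1}$, because $\Pi N\Pi$ has rank at most $m$. The two bounds give the equivalence of (i) and (ii). ∎

*Theorem 3(a).* Use Lemmas 2 and 3(b) with $\eta=1$, $\theta=\beta/3$, and the least power of two $j\ge2720/\beta$. Even with the restricted search, the accuracy is at most $16\cdot85/j+\beta/2\le\beta$. Since $d_0\le\kappa$ and $d\le3\kappa/\beta$, the rank is at most
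$$
1100\kappa\big((8\kappa)^{3j}+3\kappa/\beta\big)\le\kappa^{C/\beta}.
$$

*Theorem 3(b).* Treat each component of the support graph separately. On a component of trace $\kappa_i\ge1$, we have $d_0=1$ and $d\le\kappa_i/\theta$. Apply Lemma 3(a), and Lemma 2 with parameter $\eta'$. Choose $q,\theta,\eta'$, depending only on $j$ and $\eta$, so that
$$
(1+\eta')^2\big(j^{-1/2}+\sqrt{11/q}\big)^2+\frac\theta{1-\theta}\le\frac1j+\eta .
$$
The component needs at most $C_{j,\eta}\kappa_i^j$ cells, and $\sum_i\kappa_i^j\le\kappa^j$. ∎

*Theorem 2.* Put $t=\varepsilon^2/16$. Apply Theorem 3(a) to $T=N^p$ with $\beta=t^p$. The rank is at most $\kappa^{C/t^p}$, and Proposition 1 gives $N^{2p}\preceq\Pi+t^pQ$.

By the Löwner–Heinz theorem, $X\mapsto X^{1/p}$ preserves the order of positive semidefinite matrices. Hence $N^2\preceq\Pi+tQ$. Thus $\Pi$ is $\frac t{1-t}$-accurate for $N$, and
$$
\operatorname{err}(\Pi)\le\frac{3\sqrt t}{1-t}\le\varepsilon .
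$$
For the last assertion, take $p=1$ and note that
$$
\operatorname{tr}N^2=\sum_{x,y}N_{xy}N_{yx}\le\frac1{\delta n}\sum_{x,y}N_{xy}=\frac1\delta. \qquad∎
$$

### A.8. Proof of Theorem 4

Suppose $\pi$ is uniform on $\{\pm1\}^d$ and every coordinate $x_i$ is an eigenfunction of $N$ with eigenvalue $\lambda\ge2\varepsilon$. We claim that $\operatorname{err}(\Pi)\le\varepsilon$ implies
$$
\operatorname{rank}\Pi\ge e^{3d/8}. \tag{10}
$$
Indeed, $\lambda Qx_i=Q(N-\Pi N\Pi)x_i$, so $\|Qx_i\|\le1/2$. The cell means $\mu_S$ of $x$ therefore satisfy $\sum_S\pi(S)|\mu_S|^2\ge3d/4$. Jensen's inequality and $\cosh u\le e^{u^2/2}$ give
$$
e^{|\mu_S|^2}\le\mathbb E\big[e^{\langle\mu_S,x\rangle}\mid S\big]\le e^{|\mu_S|^2/2}/\pi(S).
$$
Hence $3d/4\le2\sum_S\pi(S)\log(1/\pi(S))\le2\log\operatorname{rank}\Pi$, which proves (10).

*Parts (a) and (c).* Take $A_{xy}=\prod_i(1+2\varepsilon x_iy_i)/2$. The eigenvalues of $N$ are $(2\varepsilon)^k$, with multiplicities $\binom dk$. For (a), let $d=\lfloor(2\varepsilon)^{-2p}\log\kappa\rfloor$. Then $\operatorname{tr}N^{2p}=(1+(2\varepsilon)^{2p})^d\le\kappa$ and $d\ge\frac12(2\varepsilon)^{-2p}\log\kappa$. For (c), let $d=K-1$. In both cases apply (10).

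*Part (b).* Let $k$ be the largest odd integer at most $1/(12\varepsilon^2)$, so that $k\ge1/(36\varepsilon^2)$. Divide $d=bk$ coordinates into $b$ groups of size $k$. Set $A_{xy}=1$ if $x$ and $y$ have positive inner product on every group, and $A_{xy}=0$ otherwise. The row sums are $2^{-b}n$.

Each coordinate has eigenvalue $\lambda=\mathbb E|W|/k$, where $W$ is a sum of $k$ independent uniform signs. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{k/3}$. Thus $\lambda\ge2\varepsilon$, and (10) applies.

*Part (d).* We use the standard fact that a cap of fixed angular radius $\varphi\in(0,\pi/2)$ on the unit sphere of $\mathbb R^d$ has probability $(\sin\varphi)^{d+o(d)}$.

Since $\sup_{u>0}u/(1+u)^\alpha=(\alpha-1)^{\alpha-1}/\alpha^\alpha$, we can fix $u,\rho>0$ with
$$
\beta/u<\rho^2<(1+u)^{-\alpha}.
$$
Put $t=\sqrt{u/(1+u)}$. Draw $x$ uniformly on the sphere, and draw $y$ uniformly from the cap $\langle x,y\rangle\ge t$. Let $1/\kappa$ be the probability of this cap, so that $\kappa=(1+u)^{d/2+o(d)}$. By symmetry, $\mathbb E[y\mid x]=\lambda x$ with $\lambda\ge t$, and $\mathbb E|y-\lambda x|^2=1-\lambda^2$.

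Divide the sphere into finitely many pieces of positive measure and diameter at most $\zeta$. Take the piece of $x$ as the node and the piece of $y$ as the label. The joint density relative to the product of the marginals is at most $\kappa$, so this soft clustering has $\operatorname{tr}Z\le\kappa$. Let $g$ select one point from each piece. Then
$$
|Tg-\lambda x|\le2\zeta,\qquad V(g)^{1/2}\le\sqrt{1-\lambda^2}+3\zeta .
$$

Suppose $\Pi$ is $\beta$-accurate and has rank $m$. The function $\lambda^{-1}\Pi Tg$ takes at most $m$ values, and
$$
\|x-\lambda^{-1}\Pi Tg\|\le\sqrt{\beta/u}+(3\sqrt\beta+2)\zeta/t .
$$
Fix $\zeta$, independently of $d$, so that the right side is less than $\rho$. By Markov's inequality, $m$ balls of radius $\rho$ cover a fraction of the sphere that is bounded below independently of $d$. Each ball meets the sphere inside a cap of angular radius $\arcsin\rho$. Therefore $m\ge\rho^{-d+o(d)}$, and
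$$
\liminf_{d\to\infty}\frac{\log m}{\log\kappa}\ge\frac{\log(1/\rho^2)}{\log(1+u)}>\alpha. \qquad∎
$$
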